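# Nearly Minimax Estimation of the Covariance Function of Functional Data under Absolute Summability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ random curves are each observed at $m$ random points. Their covariance function is expanded in products of $M$ orthonormal functions, and the absolute values of the coefficients sum to at most $a$. We assume pointwise moment bounds, sufficiently fast polynomial mixing, a design density bounded above and away from zero, and a square integrable envelope for the basis. The squared Hilbert–Schmidt error can then be made of order
$$
\frac1n+\sqrt{\frac{a}{nm}}+\min\left\{\frac{a}{m\sqrt n},\Big(\frac{a}{nm^2}\Big)^{2/5}\right\},
$$
up to powers of $\ln(Mnm)$. For the trigonometric basis with $M\ge100n^2m^2$, this rate, capped at one, is minimax up to such factors for all $n\ge1$, $m\ge2$ and $a\ge1$. Under further restrictions on $a$ and $M$, the exact order is found and is attained by a convex program. The dependence on $a$ is better than in regression over an $\ell_1$ ball because covariance functions are positive semidefinite.

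## 1. INTRODUCTION

The subject of this paper is the accuracy with which a covariance function can be recovered from partially observed curves when its series coefficients are absolutely summable. Under the conditions in Section 1.1.1, there are three contributions: (1) a convex estimator whose risk bound improves on Theorem 1 of Sancetta (2015); (2) a minimum distance estimator for large coefficient balls, whose rate has the exponent $2/5$; (3) a lower bound for large trigonometric bases, which matches the upper bounds up to logarithmic factors jointly in $n$, $m$ and $a$.

Sancetta (2015) proposed absolute summability as a way around the curse of dimensionality for curves on $[0,1]^K$. When the true coefficients obey the bound $a$ and $M$ is polynomial in $n$, his greedy estimator has squared estimation error
$$
O_p\left(a\Big(1+\frac a{\sqrt m}\Big)\sqrt{\frac{K\ln n}{n}}\right). \tag{1}
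$$
For bounded $a$ and $m$, this is the convex aggregation rate of Tsybakov (2003). However, (1) stays above $n^{-1/2}$ no matter how densely the curves are sampled, and it is quadratic in $a$.

The closest later result that we know is the least squares oracle inequality of Terada and Yara (2026, Thm. 3.4). It covers independent sub-Gaussian curves under a uniform design, and it allows measurement error, which we do not consider. Inserting into it the usual Rademacher bound for a uniformly bounded subset of an $\ell_1$ ball gives
$$
\frac1n+a\sqrt{\frac{\ln M}{nm}}\,\ln^2(nm). \tag{2}
$$
Here, up to logarithmic factors, the second term in (2) is replaced by
$$
\psi:=\sqrt{\frac{a}{nm}}+\min\left\{\frac{a}{m\sqrt n},\Big(\frac{a}{nm^2}\Big)^{2/5}\right\}. \tag{3}
$$
Thus $a$ may be almost as large as $nm$, whereas (2) requires $a=o(\sqrt{nm})$. For example, if $m=2$ and $a=\sqrt n$, neither (1) nor (2) gives consistency, while $\psi$ is of order $n^{-1/5}$.

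Other work on optimal rates concerns smoothness classes (e.g., Cai and Yuan, 2010; Gupta and Sriperumbudur, 2026; Yan and Yao, 2026). The three sample sizes $n$, $nm$ and $nm^2$ are familiar from that literature (Zhang and Wang, 2016). Smoothness tells us where the large coefficients are, while summability does not. Positivity has been imposed on covariance estimators by Wong and Zhang (2019), among others. Yang, Ma, and Buja (2016) study the denoising of matrices with prescribed sparsity and rank, neither of which is restricted here.

The remainder of this section sets out the model. Section 2 defines the estimators, Section 3 states the results, and Section 4 proves them.

### 1.1. The Model and Background Material

Let $X_1,X_2,\dots$ be random functions on $\mathcal T=[0,1]^K$ with covariance function $C_0$. The data are the pairs $(S_{ri},X_r(S_{ri}))$, $r\le n$, $i\le m$, where $m\ge2$. Any extra points on a curve can be discarded.

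Let $e=(e_1,\dots,e_M)^\top$ be a vector of orthonormal functions on $\mathcal T$. For an $M\times M$ matrix $F$, write $C_F(s,t)=e(s)^\top Fe(t)$. The sum of the absolute entries of a vector or matrix is $|\cdot|_1$, and the operator norm is $|\cdot|_{op}$. The Euclidean, Frobenius and Lebesgue $L_2$ norms are all written $|\cdot|_2$, so that $|C_F|_2=|F|_2$. For $a,b\ge1$, the sieve and its approximation error are
$$
\mathcal C(a,b)=\Big\{C_F:\ F\succeq0,\ |F|_1\le a,\ \sup_tC_F(t,t)\le b\Big\},\qquad
\mathcal A(a,b)=\min_{C\in\mathcal C(a,b)}|C-C_0|_2 .
$$
On this set, $\operatorname{tr}F=\int C_F(t,t)dt\le b$. Put $L=\ln(Mnm)$.

#### 1.1.1. The Conditions

Unless stated otherwise, constants implied by $\lesssim$ depend only on the numbers $\alpha,\kappa,\gamma$ below.

**Condition 1.** *The sequence $(X_r)$ is strictly stationary with beta mixing coefficients $\beta(k)$. Each $X_r$ is jointly measurable with mean zero, and $\sup_t\mathbb E|X_1(t)|^{2\alpha}\le1$ for some $\alpha\ge2$.*

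**Condition 2.** *The functions $e_1,\dots,e_M$, $M\ge3$, are continuous and orthonormal, and $w:=\max_j|e_j|$ satisfies $|w|_2\le\kappa$.*

**Condition 3.** *The points $S_{ri}$ are i.i.d. and independent of the curves. Their density $p$ is unknown and satisfies $1/\gamma\le p\le\gamma$.*

#### 1.1.2. Discussion of the Conditions

The bound of one in Condition 1 is a normalization, and it implies $C_0(t,t)\le1$. Dependence enters the results only through
$$
v_n:=\frac1n\Big(1+\sum_{k=1}^{n-1}\beta(k)^{1-2/\alpha}\Big),\qquad 0^0:=0 .
$$
Independent curves with four moments have $v_n=1/n$. We also have $v_n=O(1/n)$ if $\alpha>2$ and $\beta(k)=O(k^{-\beta})$ with $\beta>\alpha/(\alpha-2)$. Comparisons with (1) are made under this requirement.

Condition 1 in Sancetta (2015) is printed with the reciprocal fraction, $\beta>(\alpha-2)/\alpha$. Theorems 1 and 2 below still apply in that case, but the term $v_n$ may be larger. Some such term is unavoidable.

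**Example 1.** Let $\ell=\lfloor n^{1/(1+\beta)}\rfloor$ and $X_r(t)=\varepsilon_r\max(b_r,\dots,b_{r+\ell-1})$, where the $\varepsilon_r$ are random signs and the $b_r$ are Bernoulli with mean $1/(4n)$, all independent. Past and future share fewer than $\ell$ of the Bernoulli variables. Hence $\beta(k)\le\ell/n\le k^{-\beta}$ for $k<\ell$, and $\beta(k)=0$ otherwise. The covariance is of order $\ell/n$, yet with probability at least $1/2$ the sample is that of the zero process. No estimator can therefore have squared error uniformly of smaller order than $n^{-2\beta/(1+\beta)}$. For fixed $a$ this exceeds (1) when $\beta<1/3$, which the printed condition allows if $\alpha<3$.

The envelope and density bounds are not listed in Sancetta (2015). A lower bound on $p$ is needed to pass from the design measure to Lebesgue measure. Condition 2 holds for trigonometric bases. It also holds for shifted Legendre polynomials, which are bounded by a multiple of $[t(1-t)]^{-1/4}$. For tensor products, $\kappa$ may depend on $K$. No ordering of the coefficients is assumed.

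## 2. ESTIMATION

Let $h=\lfloor m/2\rfloor$ and $T_{ri}=S_{r,h+i}$ for $i\le h$. For $I\subseteq\{1,\dots,h\}$ and a matrix $F$, define
$$
Z_{r,I}(F)=\frac1{|I|^2}\sum_{i,l\in I}X_r(S_{ri})X_r(T_{rl})\,C_F(S_{ri},T_{rl}).
$$
Let $P_n$ be the empirical measure of $\{S_{ri}:r\le n,\ i\le h\}$. The first estimator, $\hat C$, minimizes
$$
Q_n(C_F)=\iint C_F^2\,dP_n\,dP_n-\frac2n\sum_{r=1}^nZ_{r,\{1,\dots,h\}}(F) \tag{4}
$$
over $\mathcal C(a,b)$. This is a convex problem. It differs from the Lasso problem in Sancetta (2015) mainly in the added constraints and in the pooling of the quadratic term across curves. The constraints resemble those in the sparse principal component relaxation of d'Aspremont et al. (2007).

The second estimator, $\check C$, is meant for $a\ge(nm^2)^{1/6}$. It is a minimum distance estimator in the manner of Yatracos (1985), built from truncated means (cf. Catoni, 2012). It shows what is statistically possible, and no claim is made about its computational cost. It takes $a$, $\gamma$ and $v_n$ as inputs. Any upper bound on $v_n$ may be used instead, and then replaces $v_n$ in Theorem 2.

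Let $\rho^2=v_n+\psi$. If $\rho>1$, set $\check C=0$. Otherwise let $k_0=\lceil\rho^{-2}\rceil$ and $\mathcal F=\{F:C_F\in\mathcal C(a,1)\}$. Let $\mathcal P$ be the set of measurable functions $q:\mathcal T\to[1/\gamma,\gamma]$, and put $\Gamma_q=\int ee^\top q$. For each $k\le k_0$, define
$$
\mathcal B_k=\{F^{1/2}A:\ F\in\mathcal F,\ A\in\mathbb R^{M\times k},\ |A|_2\le1\},
$$
and fix the following two finite sets.

- $\mathcal U_k$ is a maximal $\epsilon_0\sqrt k$-separated subset, under $|\cdot|_2$, of $\{U\in(2\sqrt k/\rho)\mathcal B_k:|U|_{op}\le1\}$, where $\epsilon_0=(64\gamma^2)^{-2}$.
- $\mathcal H_k$ is a maximal $\rho\sqrt k$-separated subset, in $L_1(\mathcal T)$, of the functions
$$
f_{U,F,q}(t)=e(t)^\top F\Gamma_qUU^\top e(t),\qquad U\in\mathcal U_k,\ F\in\mathcal F,\ q\in\mathcal P .
$$

Write $[z]_\tau$ for the projection of $z$ on $[-\tau,\tau]$. The estimator is computed in two steps.

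*Step 1.* Let $\hat\mu(f)=\int[f]_{1/\rho}\,dP_n$. Choose $\hat p$ to minimize, over $q\in\mathcal P$,
$$
\max_{k\le k_0}\max_{f\in\mathcal H_k}k^{-1/2}\Big|\hat\mu(f)-\int fq\Big| .
$$
A minimizer exists because the criterion is a continuous function of $\Gamma_q$, which ranges over a compact set.

*Step 2.* Let $g_k=\min(h,\lceil\sqrt k\rceil)$ and $\tau_k=\sqrt k/(g_k^2\rho)$. Fix $\lfloor h/g_k\rfloor$ disjoint sets $I\subseteq\{1,\dots,h\}$ of size $g_k$. For $U\in\mathcal U_k$, let $\hat\mu(U)$ be the average of $[Z_{r,I}(UU^\top)]_{\tau_k}$ over these sets and over $r\le n$. Then $\check C=C_{\check F}$, where $\check F$ minimizes, over $F\in\mathcal F$,
$$
\max_{k\le k_0}\max_{U\in\mathcal U_k}k^{-1/2}\big|\hat\mu(U)-\operatorname{tr}(U^\top\Gamma_{\hat p}F\Gamma_{\hat p}U)\big| . \tag{5}
$$

## 3. CONSISTENCY

**THEOREM 1.** *Under Conditions 1–3, for all $a,b\ge1$,*
$$
\mathbb E|\hat C-C_0|_2^2\lesssim\mathcal A(a,b)^2+v_n+b^{3/2}\sqrt{\frac{a\ln M}{nm}}+\frac{a\sqrt{\ln M\,\min(m,\ln M)}}{m\sqrt n}.
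$$

For a direct comparison with (1), suppose that $|e_j|\le\kappa$ and take $b=\kappa^2a$. The constraint on $C_F(t,t)$ is then redundant, so the approximation error is the one in Sancetta (2015). The other terms are $O(v_n+a^2\sqrt{\ln M/(nm)})$. Hence the term $a\sqrt{K\ln n/n}$ in (1) is replaced by $1/n$, and $M$ need not be polynomial in $n$. With $b=1$, the factor $a^2$ improves as well.

**THEOREM 2.** *Under Conditions 1–3, if $a\ge(nm^2)^{1/6}$, then*
$$
\big(\mathbb E|\check C-C_0|_2\big)^2\lesssim L\,\mathcal A(a,1)^2+L^3\left\{v_n+\sqrt{\frac a{nm}}+\Big(\frac a{nm^2}\Big)^{2/5}\right\}.
$$

The two entries of the minimum in (3) are equal at $a=(nm^2)^{1/6}$. Thus Theorems 1 and 2 together give the rate $v_n+\psi$ for every $a\ge1$, apart from logarithmic factors and approximation error.

### 3.1. Optimality of the Rates

In this subsection the design is uniform, and $e$ is the $K$-fold tensor product of the first $N$ functions $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$, with $N$ odd and $M=N^K$. Constants may depend on $K$.

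**THEOREM 3.** *Let $M\ge100n^2m^2$ and $a\ge1$. For every estimator $C_n$ there are i.i.d. Gaussian curves, satisfying Condition 1 and $C_0\in\mathcal C(a,1)$, such that*
$$
\big(\mathbb E|C_n-C_0|_2\big)^2\gtrsim\frac1n+\min\left\{\frac1{\ln M},\ \sqrt{\frac{a\ln M}{nm}}+\psi\right\}.
$$

Lower bounds for regression do not apply directly, since the curves are observed without error. In the proof, a rough component of the curves plays the role of noise.

**COROLLARY 1.** *In the setting of Theorem 3, fix $c_0\ge1$. Let $\mathcal R$ be the minimax value of $(\mathbb E|C_n-C_0|_2)^2$ over the laws that satisfy Condition 1, $nv_n\le c_0$ and $C_0\in\mathcal C(a,1)$. With constants that may also depend on $c_0$,*
$$
L^{-1}\min\{1,n^{-1}+\psi\}\lesssim\mathcal R\lesssim L^3\min\{1,n^{-1}+\psi\}.
$$
*If in addition $a\le c_0\max(1,m/\ln M)$ and $a\ln^3M\le c_0nm$, then*
$$
\mathcal R\asymp\frac1n+\sqrt{\frac{a\ln M}{nm}},
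$$
*and this order is attained by $\hat C$ with $b=1$.*

When $m\ge n^{1/4}$, $\psi$ is of order $\sqrt{a/(nm)}$ for all $a$. When $m<n^{1/4}$, there are four ranges.

| Range of $a$ | Order of $\psi$ |
|---|---|
| $1\le a\le m$ | $\sqrt{a/(nm)}$ |
| $m\le a\le(nm^2)^{1/6}$ | $a/(m\sqrt n)$ |
| $(nm^2)^{1/6}\le a\le n/m^3$ | $(a/(nm^2))^{2/5}$ |
| $a\ge n/m^3$ | $\sqrt{a/(nm)}$ |

The exact logarithmic factors in the general case, and the minimax rate for smaller $M$, are not determined here.

## 4. PROOFS

### 4.1. Preliminary Results

By Davydov's covariance inequality (e.g., Rio, 2000, Chap. 1), any real measurable function $\phi$ of a curve satisfies
$$
\operatorname{Var}\Big(\frac1n\sum_r\phi(X_r)\Big)\lesssim v_n\big(\mathbb E|\phi(X_1)|^\alpha\big)^{2/\alpha}. \tag{6}
$$
In particular, $\tilde C(s,t):=n^{-1}\sum_rX_r(s)X_r(t)$ satisfies $\mathbb E|\tilde C-C_0|_2^2\lesssim v_n$.

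We use symmetrization, contraction, Sudakov's minoration and the Khintchine–Kahane inequality as given in Ledoux and Talagrand (1991, Chaps. 3, 4, 6). The last states that $(\mathbb E|\sum_i\varepsilon_iy_i|_2^q)^{1/q}\lesssim(q\sum_i|y_i|_2^2)^{1/2}$ for independent signs $\varepsilon_i$, vectors $y_i$ and $q\ge2$. Taking $q=2\ln M$ gives
$$
\mathbb E\max_{j\le M}\Big|\sum_i\varepsilon_iy_{ij}\Big|_2\lesssim\Big(\ln M\sum_i\max_j|y_{ij}|_2^2\Big)^{1/2}. \tag{7}
$$

The next two lemmas exploit positivity.

**LEMMA 1.** *Let $F\succeq0$. For any vector $u$ and any square matrix $Z$ with columns $Z_j$,*
$$
|Fu|_1\le(|F|_1\,u^\top Fu)^{1/2},\qquad|\operatorname{tr}(FZ)|\le(|F|_1\operatorname{tr}F)^{1/2}\max_j|Z_j|_2 .
$$

**Proof.** For any vector of signs $z$, $(z^\top Fu)^2\le(z^\top Fz)(u^\top Fu)\le|F|_1u^\top Fu$. Also $\operatorname{tr}(FZ)^2\le|F^{1/2}|_2^2|ZF^{1/2}|_2^2=\operatorname{tr}F\,\operatorname{tr}(FZ^\top Z)$, and every entry of $Z^\top Z$ is at most $\max_j|Z_j|_2^2$ in absolute value. ∎

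**LEMMA 2.** *Any $\epsilon$-separated subset of $\mathcal B_k$ has log-cardinality $\lesssim(k+a\sqrt k\ln M)/\epsilon^2$.*

**Proof.** Let $Z$ be an $M\times k$ matrix of independent standard normal variables. Then
$$
\sup_{B\in\mathcal B_k}\operatorname{tr}(Z^\top B)^2=\sup_{F\in\mathcal F}\operatorname{tr}(FZZ^\top)\le k+a\max_{i,j}|(ZZ^\top-kI)_{ij}| .
$$
This way of bounding a semidefinite program is familiar from sparse principal components (e.g., Berthet and Rigollet, 2013). Each entry on the right is a sum of $k$ independent centered subexponential variables. By Bernstein's inequality, the expected maximum is $\lesssim\sqrt{k\ln M}+\ln M\lesssim\sqrt k\ln M$. Sudakov's minoration bounds the log-cardinality by a multiple of $\epsilon^{-2}(\mathbb E\sup_B\operatorname{tr}(Z^\top B))^2$. ∎

### 4.2. Proof of Theorem 1

Let $P$ be the design law, and let $|\cdot|_P$ be the norm of $L_2(P\otimes P)$. Put $Q(C)=|C-\tilde C|_P^2-|\tilde C|_P^2$ and $\Delta=\sup_{\mathcal C(a,b)}|Q_n-Q|$. For every $C\in\mathcal C(a,b)$ we have $|\hat C-\tilde C|_P^2\le|C-\tilde C|_P^2+2\Delta$. By Condition 3,
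$$
\mathbb E|\hat C-C_0|_2^2\lesssim\mathcal A(a,b)^2+v_n+\mathbb E\Delta .
$$
Define
$$
\xi_r=\int X_re\,dP,\qquad\zeta_r=\frac1h\sum_{i\le h}X_r(S_{ri})e(S_{ri})-\xi_r,
$$
and define $\zeta_r^*$ in the same way from the $T_{ri}$. Then
$$
(Q_n-Q)(C_F)=\iint C_F^2\,d(P_n\otimes P_n-P\otimes P)-\frac2n\sum_r(\zeta_r+\zeta_r^*)^\top F\xi_r-\frac2n\sum_r\zeta_r^\top F\zeta_r^* .
$$
We bound the expected supremum of each of the three terms.

*First term.* By symmetry it equals $\int[(P_n-P)C_F(s,\cdot)^2]\,(P_n+P)(ds)$. Each section $C_F(s,\cdot)$ is bounded by $b$. Its coefficient vector $Fe(s)$ has $\ell_1$ norm at most $\sqrt{ab}$, by Lemma 1. Symmetrization, contraction and (7) give the bound
$$
\lesssim b\sqrt{ab}\;\mathbb E\max_j\Big|\frac1{nh}\sum_{r,i}\varepsilon_{ri}e_j(S_{ri})\Big|\lesssim b^{3/2}\sqrt{\frac{a\ln M}{nm}} .
$$

*Second term.* Apply Lemma 1 to $Z=n^{-1}\sum_r\xi_r\zeta_r^\top$. Given the curves, the column $Z_j$ is the centered average of the $nh$ independent vectors $\xi_rX_r(S_{ri})e_j(S_{ri})$. Bessel's inequality gives $|\xi_r|_2\le\gamma|X_r|_2$, and
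$$
\mathbb E\big[|X_r|_2^2X_r(S_{ri})^2w(S_{ri})^2\big]\le\gamma\kappa^2 .
$$
Conditional symmetrization and (7) yield $\mathbb E\max_j|Z_j|_2\lesssim\sqrt{\ln M/(nm)}$. The same holds with $\zeta_r^*$. This term therefore contributes $\lesssim\sqrt{ab\ln M/(nm)}$.

*Third term.* It is at most $2a\max_{j,j'}|n^{-1}\sum_r\zeta_{rj}\zeta^*_{rj'}|$. Given the curves, symmetrize first in the $S_{ri}$ and then in the $T_{rl}$. This leaves a maximum of $M^2$ sums $\sum_{r,i,l}\varepsilon_{ri}\varepsilon^*_{rl}y_{ril}$, in each of which
$$
|y_{ril}|\le\bar y_{ril}:=|X_r(S_{ri})X_r(T_{rl})|\,w(S_{ri})w(T_{rl})/(nh^2).
$$
Let $\|\cdot\|_q$ be the $L_q$ norm over the signs. The Khintchine and Minkowski inequalities give
$$
\Big\|\sum_{r,i,l}\varepsilon_{ri}\varepsilon^*_{rl}y_{ril}\Big\|_q^2\lesssim q\sum_{r,i}\Big\|\sum_l\varepsilon^*_{rl}y_{ril}\Big\|_q^2\lesssim q\min(q,h)\sum_{r,i,l}\bar y_{ril}^2 .
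$$
The last step uses the better of the Khintchine and Cauchy–Schwarz inequalities. Since $\mathbb E\sum\bar y_{ril}^2\lesssim1/(nh^2)$, taking $q=2\ln M$ gives the last term in the theorem. ∎

### 4.3. Proof of Theorem 2

Since $|C_0|_2\le1$, we may assume $\rho\le1$. The definition of $\rho$ and the bound $a\ge(nm^2)^{1/6}$ give
$$
\frac a{nm}\le\rho^4,\qquad\frac a{nm^2}\le\rho^5,\qquad k_0\le\min(n,2a^2). \tag{8}
$$
For a symmetric matrix $D$, define the seminorm
$$
\|D\|=\max_{k\le k_0}\max_{U\in\mathcal U_k}k^{-1/2}|\operatorname{tr}(U^\top DU)| .
$$
Since $|UU^\top|_2\le\sqrt k$, we have $\|D\|\le|D|_2$. The next lemma is a converse for differences of elements of $\mathcal F$. Write $\Gamma=\Gamma_p$, so that $\gamma^{-1}I\preceq\Gamma\preceq\gamma I$.

**LEMMA 3.** *If $D=F_1-F_2$ with $F_1,F_2\in\mathcal F$, then $|D|_2\lesssim\sqrt L\,(\rho+\|\Gamma D\Gamma\|)$.*

**Proof.** Let $\bar D=\Gamma^{1/2}D\Gamma^{1/2}$. List its positive eigenvalues as $\lambda_1^+\ge\lambda_2^+\ge\cdots$, and the absolute values of its negative eigenvalues as $\lambda_1^-\ge\lambda_2^-\ge\cdots$, padding both lists with zeros. Each list sums to at most $\gamma$, because $\operatorname{tr}(\Gamma F_i)\le\gamma$. Hence $\lambda_k^\pm\le\gamma/k$. With $\omega=\max_{k,\pm}\sqrt k\lambda_k^\pm$,
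$$
\gamma^{-2}|D|_2^2\le|\bar D|_2^2\le2\omega^2(1+\ln k_0)+2\gamma^2\rho^2 .
$$
It suffices to show that $\omega>\gamma\rho$ implies $\|\Gamma D\Gamma\|\ge\omega/(2\gamma)$.

If $\omega>\gamma\rho$, the maximum is attained at some $k\le k_0$. After exchanging $F_1$ and $F_2$ if necessary, it is attained with the plus sign. Let the columns of $V$ be orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\lambda_1^+,\dots,\lambda_k^+)$. Then $\operatorname{tr}(V^\top\bar DV)\ge\omega\sqrt k$.

The matrix $H=(F_1+F_2)/2$ lies in $\mathcal F$, and $-2H\preceq D\preceq2H$. Therefore $D=2H^{1/2}\Theta H^{1/2}$ for some $\Theta$ with $|\Theta|_{op}\le1$. From $\bar DV=V\Lambda$,
$$
U:=\gamma^{-1/2}\Gamma^{-1/2}V=H^{1/2}\big(2\gamma^{-1/2}\Theta H^{1/2}\Gamma^{1/2}V\Lambda^{-1}\big).
$$
The matrix in parentheses has Frobenius norm at most $2\sqrt k/\omega\le2\sqrt k/\rho$, and $|U|_{op}\le1$. By maximality of $\mathcal U_k$, some $\tilde U\in\mathcal U_k$ satisfies $|\tilde U-U|_2\le\epsilon_0\sqrt k$.

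Write $\sqrt\gamma\,\Gamma^{1/2}\tilde U=V+W$. Then $|W|_{op}\le2\gamma$ and $|W|_2\le\gamma\epsilon_0\sqrt k$. The ordered singular values satisfy
$$
s_i(W)\le\min\{2\gamma,\gamma\epsilon_0\sqrt{k/i}\}\le\gamma\sqrt{2\epsilon_0}\,(k/i)^{1/4},\qquad s_i(\bar D)\le\omega\sqrt{2/i}.
$$
The second bound holds because at least half of the $i$ eigenvalues of largest modulus share a sign. By von Neumann's trace inequality,
$$
|\operatorname{tr}(W^\top\bar D(2V+W))|\le4\gamma\sum_{i\le k}s_i(\bar D)s_i(W)\le32\gamma^2\sqrt{\epsilon_0}\,\omega\sqrt k=\omega\sqrt k/2 .
$$
Consequently $\gamma\operatorname{tr}(\tilde U^\top\Gamma D\Gamma\tilde U)=\operatorname{tr}((V+W)^\top\bar D(V+W))\ge\omega\sqrt k/2$. ∎

We shall condition on the curves. This requires a uniform bound on their empirical fourth moments, which a small modification provides.

**LEMMA 4.** *There are random functions $x_1,\dots,x_n$, determined by $X_1,\dots,X_n$, such that $\sup_tn^{-1}\sum_rx_r(t)^4\lesssim L$ and, with $\bar C(s,t)=n^{-1}\sum_rx_r(s)x_r(t)$,*
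$$
\mathbb E\,\frac1n\sum_r\int1\{x_r(t)\ne X_r(t)\}dt\lesssim Lv_n,\qquad\mathbb E|\bar C-C_0|_2^2\lesssim L^2v_n .
$$

**Proof.** Let $J$ be the least integer with $4^J>2n$. Put $I_j=(2^j,2^{j+1}]$ for $0\le j<J$, and $I_J=(2^J,\infty)$. Define
$$
\pi_j(t)=\frac1n\sum_r1\{X_r(t)^2\in I_j\},\qquad\Omega_j(t)=\{\pi_j(t)>2\cdot4^{-j}\}.
$$
Set $x_r(t)=0$ if, for some $j$, $X_r(t)^2\in I_j$ and $\Omega_j(t)$ occurs. Otherwise set $x_r(t)=X_r(t)$. Values whose square lies in $I_J$ are always removed, so $n^{-1}\sum_rx_r(t)^4\le1+8J\lesssim L$.

Markov's inequality gives $\mathbb E\pi_j\le4^{-j}$. Since $2^j1\{X^2\in I_j\}\le X^2$, (6) gives $\operatorname{Var}\pi_j\lesssim4^{-j}v_n$. On $\Omega_j$ we have $\pi_j-\mathbb E\pi_j\ge\max(\pi_j/2,4^{-j})$. Hence
$$
\Pr(\Omega_j)\lesssim4^jv_n,\qquad\mathbb E[\pi_j1_{\Omega_j}]\le2\cdot4^j\operatorname{Var}\pi_j\lesssim v_n .
$$
Summing over $j$ and integrating over $t$ proves the first displayed bound.

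Next let $R_j(s,t)=n^{-1}\sum_r|X_r(s)X_r(t)|1\{X_r(t)^2\in I_j\}$. By the Cauchy–Schwarz inequality, $\mathbb ER_j\le2^{-j}$, and by (6), $\operatorname{Var}R_j\lesssim v_n$. Thus
$$
\mathbb E[1_{\Omega_j(t)}R_j(s,t)^2]\le2\operatorname{Var}R_j+2\cdot4^{-j}\Pr(\Omega_j(t))\lesssim v_n .
$$
Finally, $|\bar C-\tilde C|(s,t)\le\sum_j[1_{\Omega_j(t)}R_j(s,t)+1_{\Omega_j(s)}R_j(t,s)]$, and Minkowski's inequality gives the second bound. ∎

**LEMMA 5.** *Let $Z_1,\dots,Z_d$ be independent with $d^{-1}\sum_i\mathbb EZ_i^2\le\sigma^2$. For $\tau,y>0$, with probability at least $1-2\exp(-y)$,*
$$
\Big|\frac1d\sum_i([Z_i]_\tau-\mathbb EZ_i)\Big|\le\frac{2\sigma^2}\tau+\frac{\tau y}d .
$$

**Proof.** We have $|\mathbb E[Z]_\tau-\mathbb EZ|\le\mathbb EZ^2/\tau$, and $\exp(u)\le1+u+u^2$ for $|u|\le1$. Hence $\mathbb E\exp(\pm[Z]_\tau/\tau)\le\exp(\pm\mathbb EZ/\tau+2\mathbb EZ^2/\tau^2)$. Apply Markov's inequality to the product. ∎

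The proof of the theorem now has four parts.

*(i) Sizes of the nets.* For fixed $U\in\mathcal U_k$, we can write $f_{U,F,q}=e^\top BU^\top e$ with $B=F\Gamma_qU\in\gamma\mathcal B_k$. By the Cauchy–Schwarz inequality, the map $B\mapsto e^\top BU^\top e$ is $\sqrt k$-Lipschitz from the Frobenius norm to $L_1$. Apply Lemma 2 once to $\mathcal U_k$, and once for each $U$ to $\mathcal H_k$. As $k\lesssim a\sqrt k$ by (8),
$$
1\le y_k:=\ln\big(2k_0(|\mathcal U_k|+|\mathcal H_k|)\big)\lesssim a\sqrt k\,L/\rho^2 . \tag{9}
$$

*(ii) The design density.* Let $z(t)=\Gamma_qUU^\top e(t)$. Since $C_F(t,t)\le1$, we have $f_{U,F,q}(t)^2\le z(t)^\top Fz(t)$. Therefore
$$
\int f_{U,F,q}^2\le|F^{1/2}\Gamma_qUU^\top|_2^2\le\gamma^2 .
$$
Use Lemma 5 with $\tau=1/\rho$ and $y=y_k+u$, where $u>0$. By a union bound, (8) and (9), with probability at least $1-\exp(-u)$,
$$
\Big|\hat\mu(f)-\int fp\Big|\lesssim\rho+\frac{y_k+u}{\rho nm}\lesssim(1+u)L\rho\sqrt k
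$$
for all $k\le k_0$ and $f\in\mathcal H_k$. Integrating the tail bound shows that
$$
\delta_1:=\max_{k,f}k^{-1/2}\Big|\hat\mu(f)-\int fp\Big|
$$
has $\mathbb E\delta_1\lesssim L\rho$.

By the definition of $\hat p$ and the maximality of $\mathcal H_k$, every $f_{U,F,q}$ satisfies $|\int f_{U,F,q}(p-\hat p)|\le(2\delta_1+\gamma\rho)\sqrt k$. Moreover,
$$
\operatorname{tr}\big(U^\top(\Gamma F\Gamma-\Gamma_{\hat p}F\Gamma_{\hat p})U\big)=\int(f_{U,F,p}+f_{U,F,\hat p})(p-\hat p).
$$
It follows that $\delta_2:=\sup_{F\in\mathcal F}\|\Gamma F\Gamma-\Gamma_{\hat p}F\Gamma_{\hat p}\|$ has $\mathbb E\delta_2\lesssim L\rho$.

*(iii) The truncated statistics.* In the rest of this proof let $\xi_r=\int x_re\,p$ and $G=n^{-1}\sum_r\xi_r\xi_r^\top$. Bessel's inequality and Lemma 4 give $n^{-1}\sum_r|\xi_r|_2^4\lesssim L$.

Fix $U\in\mathcal U_k$. Let $\bar Z_{r,I}$ be $Z_{r,I}(UU^\top)$ computed with $x_r$ in place of $X_r$. Given the curves, these variables are independent with means $\xi_r^\top UU^\top\xi_r$. Their number is $d_k=n\lfloor h/g_k\rfloor\ge nh/(2g_k)$. Put $\phi_r=e^\top UU^\top\xi_r$, and write $\mathbb E_X$ for expectation given the curves. Expanding the square according to which indices coincide,
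$$
\mathbb E_X\bar Z_{r,I}^2\lesssim|\xi_r|_2^4+\frac1{g_k}\int x_r^2\phi_r^2+\frac1{g_k^2}\iint x_r(s)^2x_r(t)^2C_{UU^\top}(s,t)^2\,ds\,dt .
$$
By Lemma 4, the average over $r$ of the double integral is $\lesssim L|UU^\top|_2^2\le Lk$. For the middle term, let $\chi(t)=|UU^\top e(t)|_2$. Then $|\chi|_2^2\le k$, $|\phi_r(t)|\le\chi(t)|\xi_r|_2$ and $|\phi_r|_2\le|\xi_r|_2$. Hence
$$
\frac1n\sum_r\int x_r^2\phi_r^2\le\Big(\frac1n\sum_r\int x_r^4\chi^2\Big)^{1/2}\Big(\frac1n\sum_r|\xi_r|_2^2|\phi_r|_2^2\Big)^{1/2}\lesssim L\sqrt k .
$$
Since $g_k\le2\sqrt k$, Lemma 5 applies conditionally with $\sigma^2\lesssim Lk/g_k^2$, so that $\sigma^2/\tau_k\lesssim L\rho\sqrt k$. Also $\sqrt k/g_k\lesssim1+1/(\rho m)$, because $k\le k_0$. By (8) and (9),
$$
\frac{\tau_ky_k}{d_k}\lesssim L\sqrt k\,\frac{\sqrt k}{g_k}\,\frac a{\rho^3nm}\lesssim L\sqrt k\Big(\frac a{\rho^3nm}+\frac a{\rho^4nm^2}\Big)\lesssim L\rho\sqrt k .
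$$
Let $\bar\mu(U)$ be the average of the $[\bar Z_{r,I}]_{\tau_k}$. The union bound used in (ii) now gives
$$
\mathbb E\max_{k,U}k^{-1/2}|\bar\mu(U)-\operatorname{tr}(U^\top GU)|\lesssim L\rho .
$$

Let $\nu$ be the number of points $S_{ri},T_{ri}$, $i\le h$, at which $x_r\ne X_r$. By Lemma 4, $\mathbb E\nu\lesssim nhL\rho^2$. Each such point affects at most one term of $\hat\mu(U)$. Thus, for all $k$ and $U$,
$$
|\hat\mu(U)-\bar\mu(U)|\le2\tau_k\nu/d_k\le4\sqrt k\,\nu/(\rho nh).
$$
Therefore $\delta_3:=\max_{k,U}k^{-1/2}|\hat\mu(U)-\operatorname{tr}(U^\top GU)|$ has $\mathbb E\delta_3\lesssim L\rho$.

*(iv) Conclusion.* Let $C_{F^*}$ attain $\mathcal A(a,1)$. The criterion (5) differs from $\|G-\Gamma F\Gamma\|$ by at most $\delta_2+\delta_3$, uniformly on $\mathcal F$. Hence
$$
\|\Gamma(\check F-F^*)\Gamma\|\le2|G-\Gamma F^*\Gamma|_2+2(\delta_2+\delta_3).
$$
The entries of $G-\Gamma F^*\Gamma$ are Fourier coefficients of $p(s)p(t)(\bar C-C_{F^*})(s,t)$, so its Frobenius norm is at most $\gamma^2|\bar C-C_{F^*}|_2$. By Lemma 4, the right side of the display has expectation $\lesssim\mathcal A(a,1)+L\rho$. Lemma 3 then gives
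$$
\mathbb E|\check C-C_0|_2\lesssim\sqrt L\,(\mathcal A(a,1)+L\rho),
$$
which is the claim. ∎

### 4.4. Proof of Theorem 3

The basis satisfies $e_1=1$, $e_j^2\le2^K$ and $\sum_je_j^2=M$. We use Le Cam's two point bound, Fano's inequality, Pinsker's inequality and Assouad's lemma (Tsybakov, 2009, Chap. 2).

First we record a bound on random trigonometric polynomials. Let $\phi_1,\dots,\phi_R$ be independent sums of the form $\sum_j\varepsilon_j\theta_je_j$, with random signs $\varepsilon_j$ and $\sum_j\theta_j^2=1$. Then
$$
\mathbb E\sup_t\frac1R\sum_{i\le R}\phi_i(t)^2\lesssim1+\frac{\ln M}R . \tag{10}
$$
Indeed, $\sum_i\phi_i^2$ has degree less than $N$ in each variable. By Bernstein's derivative inequality, its supremum is at most twice its maximum over a fixed grid of $\lesssim M$ points. At each point, $\mathbb E\exp(\phi_i(t)^2/2^{K+2})\le\sqrt2$. Jensen's inequality gives (10).

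*The common construction.* Let $c>0$ be a small constant depending only on $K$ and $\alpha$. The curves are independent copies of
$$
X=c\eta+c^2Y,
$$
where $\eta$ and $Y$ are independent centered Gaussian functions with coefficient covariance matrices $I/M$ and $F_Y$. Call $Y$ *admissible* if $|F_Y|_1\le a/c^2$ and $\sup_t\mathbb EY(t)^2\le1/c^2$. For small $c$, admissibility implies Condition 1 and $C_0\in\mathcal C(a,1)$.

Given the design, let $\Sigma_r$ be the covariance matrix of $(\eta(S_{ri}))_{i\le m}$. Its diagonal entries equal one, and its other entries have mean square $1/M$. By Markov's inequality, the event
$$
\Omega=\{\Sigma_r\succeq I/2\text{ for all }r\le n\}
$$
has probability at least $1-4nm^2/M\ge1/2$. It depends only on the design, whose law is the same under all hypotheses. We therefore work conditionally on $\Omega$. This at most doubles the expectation of any nonnegative variable, and changes the risk bound only by a constant.

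Below, $z,z_1,z_2,\dots$ are independent standard normal variables. The theorem follows by taking the largest of three lower bounds.

*(i) The term $1/n$.* Take $Y=\theta z$ with $\theta^2\in\{1,1+n^{-1/2}\}$. The data are a randomization of $n$ copies of $\theta z$, so the Kullback–Leibler divergence is at most $1/4$. The two covariance functions are at distance $c^4n^{-1/2}$. Le Cam's bound gives the claim.

*(ii) One random factor.* Let
$$
\rho_1=\min\Big\{\frac1{\ln M},\sqrt{\frac{a\ln M}{nm}}\Big\},\qquad s=\Big\lceil\frac{\rho_1nm}{\ln M}\Big\rceil .
$$
Then $s\le nm\le\sqrt M/10$ and $s\rho_1\le2a$. By Massart (2007, Lem. 4.10), there is a family $\mathcal J$ of $s$-element subsets of $\{2,\dots,M\}$ whose pairwise symmetric differences have size at least $s/2$, and such that
$$
\ln|\mathcal J|\ge\frac s5\ln\frac{M-1}s\ge\max\Big\{1,\frac{s\ln M}{10}\Big\}.
$$
For $J\in\mathcal J$, let $\phi_J=\sqrt{\rho_1/s}\sum_{j\in J}\pm e_j$. By (10) with $R=1$, the signs can be chosen so that $\sup_t\phi_J(t)^2\lesssim\rho_1\ln M\le1$.

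Take $Y=z(1+\phi_J)$. Then $|F_Y|_1=(1+\sqrt{s\rho_1})^2\lesssim a$, so $Y$ is admissible for small $c$. Comparing the first rows of the coefficient matrices shows that distinct hypotheses are at squared distance at least $c^8\rho_1/2$.

Revealing the value of $z$ for each curve can only increase the divergence. Given these values and the design, the hypotheses are Gaussian with common covariance matrices $c^2\Sigma_r\succeq c^2I/2$. The divergence between any two is therefore
$$
\lesssim c^2nm|\phi_J-\phi_{J'}|_2^2\le4c^2nm\rho_1\le4c^2s\ln M .
$$
For small $c$, Fano's inequality gives $(\mathbb E|C_n-C_0|_2)^2\gtrsim\rho_1$ for some $J$.

*(iii) Many random factors.* Let
$$
\rho_2=\min\Big\{\frac1{\ln M},\frac a{m\sqrt n},\Big(\frac a{nm^2}\Big)^{2/5}\Big\},\qquad R=\lceil1/\rho_2\rceil,\qquad d=\lceil nm^2/R^2\rceil .
$$
These choices give
$$
R\ge\ln M,\qquad R^2d\ge nm^2,\qquad d\le1+\min(a^2,a\sqrt R),\qquad R+d\le M .
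$$
For $A\in\{-1,1\}^{d\times R}$, take
$$
Y=\frac1{\sqrt R}\sum_{i\le R}z_i(e_i+\phi_i),\qquad\phi_i=\frac1{\sqrt d}\sum_{j\le d}A_{ji}e_{R+j}.
$$
The nonzero part of $F_Y$ is
$$
\frac1R\begin{pmatrix}I&A^\top/\sqrt d\\ A/\sqrt d&AA^\top/d\end{pmatrix}.
$$
Let $A$ be uniformly distributed. The off-diagonal entries of $AA^\top$ have mean absolute value at most $\sqrt R$, so
$$
\mathbb E_A|F_Y|_1\le2+2\sqrt d+d/\sqrt R\lesssim a .
$$
By this bound, (10) and Markov's inequality, at least $7/8$ of the matrices $A$ give an admissible $Y$ when $c$ is small.

Changing the sign of $A_{ji}$ changes the covariance function of $Y$ by
$$
D(s,t)=\pm\frac2{R\sqrt d}\big(e_{R+j}(s)u(t)+u(s)e_{R+j}(t)\big),
$$
where $u$ is $e_i+\phi_i$ with its $e_{R+j}$ term removed. Since $|u|_2^2\le2$,
$$
|D|_2^2+\int D(t,t)^2dt\lesssim\frac1{R^2d}\le\frac1{nm^2}.
$$
The two divergences between $N(0,V_0)$ and $N(0,V_1)$ sum to $\frac12\operatorname{tr}[V_0^{-1}(V_1-V_0)V_1^{-1}(V_1-V_0)]$. On $\Omega$, the covariance matrices of the observations dominate $c^2I/2$. The divergence between neighboring hypotheses is therefore
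$$
\lesssim c^4\,\mathbb E\sum_{r\le n}\sum_{l,l'\le m}D(S_{rl},S_{rl'})^2\lesssim c^4 .
$$
For small $c$, their total variation distance is at most $1/2$.

The coefficient of $C_0$ on $e_{R+j}(s)e_i(t)$ is $c^4A_{ji}/(R\sqrt d)$. Estimate $A_{ji}$ by the sign of the corresponding coefficient of $C_n$, and let $\pi\in[0,1]$ be the proportion of errors. Then
$$
|C_n-C_0|_2\ge c^4\sqrt{\pi/R}\ge c^4\pi/\sqrt R .
$$
By Assouad's lemma, the average of $\mathbb E\pi$ over all $A$ is at least $1/4$. Inadmissible matrices contribute at most $1/8$ to this average, so some admissible $A$ has $\mathbb E\pi\ge1/8$. For this $A$, $(\mathbb E|C_n-C_0|_2)^2\gtrsim1/R\ge\rho_2/2$. ∎

### 4.5. Proof of Corollary 1

Both lower bounds follow from Theorem 3. For the first upper bound, use the zero estimator if $n^{-1}+\psi>1$. Otherwise use Theorem 1 with $b=1$ if $a<(nm^2)^{1/6}$, and Theorem 2 if $a\ge(nm^2)^{1/6}$. For the second upper bound, the last term in Theorem 1 equals
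$$
\sqrt{\frac{a\ln M}{nm}}\,\sqrt{\frac{a\min(m,\ln M)}m},
$$
and the second factor is at most $\sqrt{c_0}$. ∎
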